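# Optimal Dwell Time and Noise Thresholds for the Identification of Error-in-Variables Switched Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine when the switches of an error-in-variables switched ARX system of orders $(n_a,n_b)$ can be recovered from data. Sznaier, Zhang and Camps guarantee recovery when the dwell time is at least $3n_a+2n_b+1$ and the noise is small. Under the same distinguishability and informativity assumptions, we show that the critical dwell time is exactly $2(n_a+n_b)+1$. At this value a single scan of the record suffices. With one sample less, the system need not be identifiable from noiseless data, and minimizing the number of subsystems is NP-hard. We then remove the small noise requirement. For Gaussian noise of any level, the same scan succeeds once the dwell time exceeds an explicit threshold that is linear in the order and logarithmic in the record length. For long records with $n_a=n_b$ and equal noise variances, this threshold is optimal up to a universal constant.**

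***Index Terms*—Error in Variables Identification, Switched Systems, Dwell Time, Displacement Rank, Minimax Bounds.**

## I. Introduction

Switched linear models describe plants that alternate between operating regimes. The active regime is seldom recorded, so fitting such a model requires finding both the switches and the subsystems. This paper asks how long each regime must last, and how accurate the sensors must be, for this to be possible.

Most of the literature assumes that noise enters through the process equation; see [2] for a survey. In that scenario, and in the noiseless one, there are algebraic methods [3], rank tests for well separated switches [4], excitation conditions [5], dynamic programming methods that exploit a dwell time [6], and finite sample guarantees for detectors that compare models fitted on two windows [7]. General switching regression is NP-hard [8].

Less is known in the error-in-variables (EIV) scenario, where both input and output are measured with noise. Moment corrections of the algebraic method recover the subsystems asymptotically [9], using an embedding whose dimension grows combinatorially with their number. Tests for a change in a static EIV regression are given in [10]. The recent work [11] treats unknown orders through nonconvex optimization and evaluates the method numerically.

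The closest result is that of Sznaier, Zhang and Camps [1]. They compare Gram matrices of short windows in a manifold metric, bracket the switches, and cluster the resulting segments. Their main result [1, Theorems 3–5] states that the segmentation is correct if the dwell time is at least $3n_a+2n_b+1$ and the noise variance is below a threshold. For signals of bounded power, the threshold given by their proof stays bounded as the dwell time grows. It also vanishes like $\theta^{2(n_a+n_b+1)}$ as the angle $\theta$ between subsystems tends to zero.

We keep the bracket-and-cluster architecture of [1], change the statistic and the search rule, and obtain optimal versions of both conditions. Let $\sigma$ be the noise level, $\gamma$ the excitation level and $N$ the record length. Our main result is that the segmentation is correct with probability at least $1-\delta$ whenever

$$
T_{dwell}\ \ge\ \max\left\{2(n_a+n_b)+1,\ \ C\,n_a\,\frac{\sigma^2(\sigma^2+\gamma^2)}{\gamma^4\theta^2}\,\log\frac N\delta\right\}, \tag{1}
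$$

where $C$ is a universal constant. No stability assumption or upper bound on the signals is needed, and the number of subsystems does not appear. The first term of (1) cannot be lowered by a single sample, for any orders. For long records with $n_a=n_b$ and equal noise variances, the second can be lowered by at most a universal factor.

The main technical difficulty is the linear dependence on the order, because each noise sample occurs in many entries of the Hankel data matrix. We handle it by showing that the pseudoinverse of such a matrix has geometrically decaying singular values on each frequency band of width about $1/n_a$.

Section II contains this bound and the problem statement. Section III gives the algorithm and its guarantees, Section IV the examples that establish optimality, and Section V the conclusions. Proofs are in the Appendix.

## II. Preliminaries

### A. Notation

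| Symbol | Meaning |
|---|---|
| $n,\ d$ | $n\doteq n_a+1$ and $d\doteq n_a+n_b$, where $n_a\ge n_b\ge1$ |
| $[a,b]$ | interval of integers |
| $\sigma_j(\mathbf M)$ | $j$th largest singular value |
| $\Vert\mathbf M\Vert,\ \Vert\mathbf M\Vert_F,\ \mathbf M^\dagger$ | spectral norm, Frobenius norm, pseudoinverse |
| $\angle(\mathbf x,\mathbf y)$ | angle, at most $\pi/2$, between the lines spanned by $\mathbf x$ and $\mathbf y$; a metric on lines |
| $C,\ c$ | positive universal constants, which may change between occurrences |

Signals, and the columns of data matrices, are indexed by $[1-n_a,N]$. The cyclic shift $\mathbf S$ on this set is defined so that column $t$ of $\mathbf{YS}$ is column $t+1$ of $\mathbf Y$. Given signals $\tilde y,\tilde u$, let

$$
\mathbf z_t\doteq[\tilde y_t\ \cdots\ \tilde y_{t-n_a}\ \ \tilde u_{t-1}\ \cdots\ \tilde u_{t-n_b}]^T\in\mathbb R^{d+1},\qquad t\in[1,N].
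$$

For $\mathcal I\subseteq[1,N]$, column $t$ of $\mathbf Z_{\mathcal I}$ is $\mathbf z_t$ if $t\in\mathcal I$ and zero otherwise. The diagonal projector onto the coordinates in $\mathcal I$ is $\mathbf D_{\mathcal I}$. For $\tau\ge0$, set

$$
\mathbf G_{\mathcal I}\doteq\mathbf Z_{\mathcal I}\mathbf Z_{\mathcal I}^T,\qquad
\lambda(\mathcal I)\doteq\sigma_d(\mathbf G_{\mathcal I}),\qquad
\mathbf X_{\mathcal I,\tau}\doteq(\mathbf G_{\mathcal I}+\tau\mathbf I)^\dagger\mathbf Z_{\mathcal I}.
$$

### B. The Band Norm

Divide the unit circle into $n$ half-open arcs of equal length. Let $\boldsymbol\Pi_j$ be the orthogonal spectral projector of $\mathbf S$ for the $j$th arc, and define

$$
\|\mathbf Y\|_b\doteq\max_j\|\mathbf Y\boldsymbol\Pi_j\|_F .
$$

This norm controls the effect of short filters, by the argument of Gallagher's large sieve inequality [12].

**Lemma 1.** *If $f$ is a polynomial of degree less than $n$ whose coefficient vector has Euclidean norm $\|f\|$, then $\|\mathbf Yf(\mathbf S)\|_F^2\le14n\|f\|^2\|\mathbf Y\|_b^2$.*

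For a general matrix with $d+1$ rows, the band norm can be as large as $\sqrt{d+1}$ times the spectral norm. The next result removes this factor for the matrices we need. Its proof combines the stability of displacement rank under inversion [13] with the singular value decay argument of Beckermann and Townsend [14], applied one band at a time.

**Theorem 1.** *For all signals $\tilde y,\tilde u$, every interval $\mathcal I$ and every $\tau\ge0$,*
$$\|\mathbf X_{\mathcal I,\tau}\|_b\le5\,\|\mathbf X_{\mathcal I,\tau}\|.$$

### C. Gaussian Hankel Matrices

Given noise sequences $\boldsymbol\eta,\boldsymbol\nu$, let $\mathbf E$ be the matrix with rows $\boldsymbol\eta^T\mathbf S^{-k}$, $0\le k\le n_a$, followed by $\boldsymbol\nu^T\mathbf S^{-k}$, $1\le k\le n_b$. For $t\ge1$, column $t$ of $\mathbf E$ is the error in $\mathbf z_t$.

**Lemma 2.** *Let $\boldsymbol\eta,\boldsymbol\nu$ be independent, zero mean, white Gaussian sequences with variances at most $\sigma^2$, and let $L\ge1$.*

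*(a) For a fixed $\mathbf Y$ with $d+1$ rows, with probability at least $1-4ne^{-L}$,*
$$\|\mathbf Y\mathbf E^T\|\le C\sigma\sqrt{nL}\,\max\{\|\mathbf Y\|,\|\mathbf Y\|_b\}.$$

*(b) Let $\mathcal I$ be a union of intervals of at least $n$ points each. Let $\mathbf Q=\mathbf D_{\mathcal I}\mathbf Q\mathbf D_{\mathcal I}$ be fixed with $\|\mathbf Q\|\le1$, and let $\mathbf E'$ be an independent copy of $\mathbf E$. With probability at least $1-7ne^{-L}$,*
$$\|\mathbf E\mathbf Q\mathbf E'^T\|\le C\sigma^2\big(\sqrt{n|\mathcal I|L}+nL\big).$$

Independent copies can be generated from a single record by the device known as data fission or thinning [15], [16]. Suppose a measurement has error $\eta\sim\mathcal N(0,\sigma_\eta^2)$. Draw independent $g_1,\dots,g_4\sim\mathcal N(0,4\sigma_\eta^2)$ with average $\bar g$, and add $g_i-\bar g$ to the measurement. The four errors $\eta+g_i-\bar g$ are jointly Gaussian with covariance $4\sigma_\eta^2\mathbf I$, and hence independent.

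### D. Problem Statement

Consider the switched ARX (SARX) system

$$
\tilde y_t=\sum_{k=1}^{n_a}a_k(s_t)\tilde y_{t-k}+\sum_{k=1}^{n_b}b_k(s_t)\tilde u_{t-k},\qquad t\in[1,N], \tag{2}
$$

in which $s_t$ takes $n_s$ values. With $\mathbf m_i\doteq[-1\ a_1(i)\cdots a_{n_a}(i)\ b_1(i)\cdots b_{n_b}(i)]^T$, equation (2) reads $\mathbf m_{s_t}^T\mathbf z_t=0$. Let $T_1<\dots<T_K$ be the instants at which $s_t\ne s_{t-1}$, and put $T_0=1$, $T_{K+1}=N+1$. The intervals $[T_k,T_{k+1}-1]$ are called *segments*. We assume:

- **A.1** *Dwell time.* Every segment, including the first and the last, has at least $T_{dwell}$ points.
- **A.2** *Distinguishability.* $\angle(\mathbf m_i,\mathbf m_j)\ge\theta$ for $i\ne j$, where $0<\theta\le\pi/2$.
- **A.3** *Informativity.* There are $w\ge d+1$ and $\gamma>0$ such that $\lambda(\mathcal I)\ge w\gamma^2$ for every interval $\mathcal I$ of $w$ points contained in some $[T_k+n_a,\,T_{k+1}-1]$.

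We say that A.3 holds *uniformly* if it holds for all $w\ge d+1$ with the same $\gamma$. This is the setting of [1]. There, $\sigma_d(\mathbf G)\ge\underline\sigma\operatorname{tr}\mathbf G$ is required on every switch-free stretch of at least $2n_a+n_b+1$ samples, which yields at least $d+1$ vectors $\mathbf z_t$. One can then take $\gamma^2$ to be $\underline\sigma$ times the smallest average of $\|\mathbf z_t\|^2$ over these stretches.

The measurements are $y_t=\tilde y_t+\eta_t$ and $u_t=\tilde u_t+\nu_t$. Unless stated otherwise, the noises are zero mean, white, Gaussian, and independent of each other and of $(\tilde y,\tilde u,s)$. Their variances $\sigma_\eta^2,\sigma_\nu^2$ are known. Put

$$
\sigma\doteq\max\{\sigma_\eta,\sigma_\nu\},\qquad \rho\doteq\frac{\gamma^4}{\sigma^2(\sigma^2+\gamma^2)} .
$$

**Problem 1.** *From the measurements, find a* correct segmentation*, consisting of:*

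1. *the number $K$ of switches;*
2. *intervals $[T_k^-,T_k^+]$ of at most $w$ points that contain $T_k$;*
3. *segment labels that coincide exactly when the active subsystems coincide.*

*Then estimate the vectors $\mathbf m_i$.*

As noted in [1], intervals are needed even without noise, since data near a switch may fit both models.

## III. EIV-SARX Identification via Cross Gram Matrices

Each window $\mathcal W_t\doteq[t-w+1,t]$ is either rejected as insufficiently excited or mapped to a line that estimates its model. The estimate uses one copy of the record as an instrumental variable [17] for another. A switch is declared when the line moves or a window is rejected.

---

**Algorithm 1** Switched system identification by a single scan

**Inputs:** the record, and $n_a,n_b,w,\gamma,\theta,\sigma_\eta,\sigma_\nu$.

**Step 1: Embedding.** Form four copies of the record as in Section II-C, with data vectors $\mathbf z_t^{(1)},\dots,\mathbf z_t^{(4)}$. For $t\in[w,N]$:

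- Compute $\hat{\mathbf G}_t=\sum_{j\in\mathcal W_t}\mathbf z_j^{(1)}\mathbf z_j^{(2)T}$.
- Let $\mathbf x_t$ be a right singular vector for its smallest singular value.
- *Accept* $\mathcal W_t$ if $\sigma_d(\hat{\mathbf G}_t)\ge w\gamma^2/2$, and *reject* it otherwise.

**Step 2: Segmentation.** Set $T_0^+=1$. For $k=0,1,\dots$:

- Let $t_k$ be the first $t\ge T_k^++w-1$ with $\mathcal W_t$ accepted. If there is none, report failure.
- Let $T_{k+1}^+$ be the first $t\ge T_k^++2w-2$ such that $\mathcal W_t$ is rejected or $\angle(\mathbf x_t,\mathbf x_{t_k})>\theta/2$, and set $T_{k+1}^-=T_{k+1}^+-w+1$. If there is none, set $T_{k+1}^-=N+1$ and leave the loop.

**Step 3: Clustering.** Process the vectors $\mathbf x_{t_k}$ in order. Put each in an existing cluster whose first member is within angle $\theta/2$, or open a new cluster if there is none.

**Step 4: Subsystem identification.** Let $\mathcal U_k=[T_k^+,\max\{t_k,T_{k+1}^--1\}]$. For each cluster $i$, sum $\mathbf z_t^{(3)}\mathbf z_t^{(4)T}$ over its sets $\mathcal U_k$. Let $\hat{\mathbf m}_i$ be a right singular vector for the smallest singular value of this sum.

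**Outputs:** the intervals $[T_k^-,T_k^+]$, the cluster labels, and the $\hat{\mathbf m}_i$.

---

Since $\hat{\mathbf G}_t$ can be updated recursively, Steps 1, 2 and 4 cost $O(Nd^3)$ operations. Step 3 costs $O(Kn_sd)$.

### A. Data Segmentation and Clustering

Steps 2 and 3 use only two properties of the embedding:

- **P.1** Every window to which A.3 applies is accepted.
- **P.2** If an accepted window $\mathcal W_t$ lies in a segment with model $\mathbf m$, then $\angle(\mathbf x_t,\mathbf m)<\theta/4$ and $\lambda(\mathcal W_t)\ge w\gamma^2/10$.

Both hold for noiseless data. Nothing is required of windows that straddle a switch.

**Theorem 2.** *Suppose that A.1–A.3 hold with $T_{dwell}\ge2w-1$. If P.1 and P.2 hold, then Algorithm 1 returns a correct segmentation.*

For $w=d+1$ the required dwell time is $2n_a+2n_b+1$, and $T_k^+-T_k^-=n_a+n_b$, the same worst case width as in [1]. For noiseless data, acceptance can be replaced by the test $\operatorname{rank}\hat{\mathbf G}_t=d$ and the angle tests by equality of kernels. The same proof then gives an exact polynomial time algorithm.

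### B. Handling Noise

The error $\hat{\mathbf G}_t-\mathbf G_{\mathcal W_t}$ contains products of signal and noise, which are large when the signal is large. The following identity absorbs them into factors close to the identity matrix.

**Lemma 3.** *Let a single model $\mathbf m$ be active on $\mathcal I$, and drop the subscripts $\mathcal I,\tau$. Suppose that $\lambda+\tau>0$, where $\lambda=\lambda(\mathcal I)$. For arbitrary $\mathbf E_1,\mathbf E_2$, define*

$$
\hat{\mathbf G}=(\mathbf Z+\mathbf E_1\mathbf D)(\mathbf Z+\mathbf E_2\mathbf D)^T,\quad
\mathbf R_i=\mathbf X\mathbf E_i^T,\quad
\mathbf F=\mathbf E_1(\mathbf D-\mathbf Z^T\mathbf X)\mathbf E_2^T .
$$

*Then $\|\mathbf X\|\le(\lambda+\tau)^{-1/2}$, $\ \mathbf 0\preceq\mathbf D-\mathbf Z^T\mathbf X\preceq\mathbf D$, and*

$$
\hat{\mathbf G}+\tau\mathbf I=(\mathbf I+\mathbf R_1)^T(\mathbf G+\tau\mathbf I)(\mathbf I+\mathbf R_2)+\mathbf F. \tag{3}
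$$

*If $\kappa\doteq\max_i\|\mathbf R_i\|<1$, then*

$$
(1-\kappa)^2(\lambda+\tau)-\tau-\|\mathbf F\|\ \le\ \sigma_d(\hat{\mathbf G})\ \le\ (1+\kappa)^2(\lambda+\tau)+\tau+\|\mathbf F\|. \tag{4}
$$

*If moreover $\tau=0$, every right singular vector $\mathbf x$ for $\sigma_{d+1}(\hat{\mathbf G})$ satisfies*

$$
\sin\angle(\mathbf x,\mathbf m)\le\kappa+\frac{2\|\mathbf F\|}{(1-\kappa)\lambda}. \tag{5}
$$

Theorem 1 and Lemma 2 bound $\kappa$ and $\|\mathbf F\|$, which leads to the main result.

**Theorem 3.** *Suppose that A.1–A.3 hold with $T_{dwell}\ge2w-1$.*

*(a) There is a universal constant $C_0$ such that, if $0<\delta\le1/2$ and*

$$
w\ \ge\ C_0\,\frac{n\log(N/\delta)}{\rho\,\theta^2}, \tag{6}
$$

*then with probability at least $1-\delta$, P.1 and P.2 hold and Algorithm 1 returns a correct segmentation.*

*(b) Let the noise be arbitrary, and take all four copies equal to the measured record. If $\|\mathbf E\mathbf D_{\mathcal W_t}\|\le\theta\gamma\sqrt w/60$ for all $t$, the segmentation is correct.*

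When A.3 holds uniformly, the choice $w=\lfloor(T_{dwell}+1)/2\rfloor$ gives (1). Already at the dwell time $2d+1$, condition (6) allows $\sigma\le c\,\gamma\theta/\sqrt{\log(N/\delta)}$, with no dependence on the orders.

Part (b) covers all noise bounded by $\theta\gamma/(60\sqrt{d+1})$. By Chebyshev's inequality it also covers, with high probability, white noise of any distribution and small enough variance.

### C. Subsystem Identification

Step 4 uses copies that are independent of the segmentation. It can therefore pool all visits to a subsystem without selection bias.

**Theorem 4.** *Let $N_i$ be the number of instants at which subsystem $i$ is active. Under the hypotheses of Theorem 3(a), with probability at least $1-2\delta$ the segmentation is correct and, after relabeling,*

$$
\angle(\hat{\mathbf m}_i,\mathbf m_i)\le C\,n\sqrt{\frac{\log(n\,n_s/\delta)}{\rho N_i}}\qquad\text{for all } i .
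$$

## IV. Worst Case Examples

The two examples below show that each term of (1) is necessary, whatever method is used. In both, the excitation bound holds on all windows inside a segment, including those that begin at a switch.

### A. Short Dwell Time Example

A suitable feedback input makes two subsystems produce the same output. Assumption A.3 allows this to last for $w-1$ steps. Chaining three such stretches creates a piece of data that either of two subsystems can explain.

**Theorem 5.** *Fix any $n_a\ge n_b\ge1$ and $w\ge d+1$, and let $T_{dwell}=2w-2$.*

*(a) For every $\theta<\pi/2$, $\gamma>0$ and $N\ge15w$, there is a noiseless record generated by each of three systems satisfying A.1–A.3. Their model sets are $\{\mathbf m_0,\mathbf m_1\}$, $\{\mathbf m_0,\mathbf m_2\}$ and $\{\mathbf m_0,\mathbf m_1,\mathbf m_2\}$, with $\mathbf m_0,\mathbf m_1,\mathbf m_2$ distinct.*

*(b) It is NP-hard to find the minimum number of subsystems that explain a noiseless rational record with dwell time $T_{dwell}$. This remains true if an optimal explanation is promised to satisfy A.2 and A.3 for some $\theta,\gamma>0$.*

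### B. High Order Example

The second example uses subsystems whose coefficients form moving averages, driven by pulses of random sign. The subsystem then affects only two scalar statistics in every $d$ time steps. This produces the factor $n$, and the random signs produce the term of order $\sigma^4/\gamma^4$.

**Theorem 6.** *Let $n_a=n_b$, $\sigma_\eta=\sigma_\nu=\sigma>0$, $T_{dwell}\ge d$, $N\ge12T_{dwell}$ and $0<\delta\le1/8$. Suppose a test decides whether $K=0$ with error probability at most $\delta$, for all trajectories that satisfy A.1, A.2 and, uniformly, A.3. Then*

$$
T_{dwell}\ \ge\ c\,\frac{n}{\rho\,\theta^2}\,\log\frac{N}{32\,\delta\,T_{dwell}} .
$$

**Corollary 1.** *Let $n_a=n_b$, $\sigma_\eta=\sigma_\nu>0$, $\theta<\pi/2$, $0<\delta\le1/64$ and $N\ge12\max\{T_{dwell},d\}^2$. Consider the trajectories that satisfy A.1, A.2 and, uniformly, A.3, and put*

$$T^*\doteq\frac{n\log(N/\delta)}{\rho\,\theta^2}.$$

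*If $T_{dwell}\ge\max\{2d+1,\,CT^*\}$, Algorithm 1 segments each of them correctly with probability at least $1-\delta$. If $T_{dwell}<\max\{2d+1,\,cT^*\}$, no method does.*

## V. Conclusions

Under the distinguishability and informativity assumptions of [1], the critical dwell time for SARX identification is $2(n_a+n_b)+1$. Above it, Gaussian measurement noise of any level can be traded for dwell time according to (1), and a single scan of the record attains this trade-off.

Some questions remain open. The matching noise bound is proved for equal orders, equal variances and records of length at least quadratic in the dwell time. The guarantee at large noise uses Gaussian errors with known variances. We also do not claim that the factor $n$ in Theorem 4 is optimal.

## Appendix

### Proof of Lemma 1

Regard $f$ as a function of the angle. On each arc,

$$\sup|f|^2\le\frac n{2\pi}\int|f|^2+2\int|f||f'|.$$

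Sum over the arcs and apply the Cauchy–Schwarz inequality and Parseval's identity. The suprema add up to at most $(1+4\pi)n\|f\|^2\le14n\|f\|^2$. The claim follows from

$$\|\mathbf Yf(\mathbf S)\|_F^2=\sum_j\|\mathbf Y\boldsymbol\Pi_jf(\mathbf S)\|_F^2\le\sum_j\|\mathbf Y\boldsymbol\Pi_j\|_F^2\,\sup_{\text{arc }j}|f|^2 .\qquad\square$$

### Proof of Theorem 1

Drop the subscripts. Since $\mathbf X_{\mathcal I,\tau}\to\mathbf X_{\mathcal I,0}$ as $\tau\downarrow0$, we may assume $\tau>0$.

*Displacement rank.* Let $\mathbf J$ be block diagonal, with the cyclic down-shifts of sizes $n$ and $n_b$ as blocks. The vectors $\mathbf J\mathbf z_t$ and $\mathbf z_{t+1}$ agree except in the first entry of each block. Hence $\mathbf{JZ}-\mathbf{ZS}$ vanishes outside two rows and the two columns at the boundary of $\mathcal I$.

It follows that $\mathbf Z'\doteq\mathbf{JZS}^T$ differs from $\mathbf Z$ by a matrix of rank at most 4. So $\mathbf Z'\mathbf Z'^T+\tau\mathbf I$ and $\mathbf Z\mathbf Z^T+\tau\mathbf I$ differ by rank at most 8, as do their inverses. Because $(\mathbf Z'\mathbf Z'^T+\tau\mathbf I)^{-1}\mathbf Z'=\mathbf{JXS}^T$, we obtain $\operatorname{rank}(\mathbf{JX}-\mathbf{XS})\le12$. By telescoping, for all $\zeta\in\mathbb C$ and $k\ge0$,

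$$
\operatorname{rank}\big[(\mathbf J-\zeta\mathbf I)^k\mathbf X-\mathbf X(\mathbf S-\zeta\mathbf I)^k\big]\le12k. \tag{7}
$$

*Decay on one band.* Let $\zeta$ be the midpoint of arc $j$. On the range of $\boldsymbol\Pi_j$, the operator $\mathbf S-\zeta\mathbf I$ has norm at most $\pi/n$.

The points of the circle within distance $2\pi/n$ of $\zeta$ form an arc of length at most $2\pi^2/n$. The eigenvalues of each block of $\mathbf J$ are simple and at least $2\pi/n$ apart in angle. So this arc contains at most 4 eigenvalues of each block.

Consider the vectors $\mathbf x$ in the range of $\boldsymbol\Pi_j$ that are annihilated by the matrix in (7) and for which $\mathbf{Xx}$ is orthogonal to the eigenvectors of these at most 8 eigenvalues. They form a subspace of codimension at most $12k+8$ in that range. Since $\mathbf J$ is normal, they satisfy

$$
(2\pi/n)^k\|\mathbf{Xx}\|\le\|(\mathbf J-\zeta\mathbf I)^k\mathbf{Xx}\|=\|\mathbf X(\mathbf S-\zeta\mathbf I)^k\mathbf x\|\le(\pi/n)^k\|\mathbf X\|\|\mathbf x\|.
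$$

The min-max principle gives $\sigma_{12k+9}(\mathbf X\boldsymbol\Pi_j)\le2^{-k}\|\mathbf X\|$. Therefore

$$\|\mathbf X\boldsymbol\Pi_j\|_F^2\le\Big(8+12\sum_{k\ge0}4^{-k}\Big)\|\mathbf X\|^2=24\|\mathbf X\|^2.\qquad\square$$

### Proof of Lemma 2

We use two standard inequalities.

- *Gaussian series* [18]. Let $\mathbf R$ be a $d_1\times d_2$ matrix depending linearly on a standard Gaussian vector, and let $v=\max\{\|\mathbb E\,\mathbf{RR}^T\|,\|\mathbb E\,\mathbf R^T\mathbf R\|\}$. Then $\mathbb P(\|\mathbf R\|>\sqrt{2vL})\le(d_1+d_2)e^{-L}$.
- *Gaussian concentration* [19]. An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\ell\sqrt{2L}$ with probability at most $e^{-L}$.

Since $d+1\le2n$, we have $\mathbb E\,\mathbf E^T\mathbf E\preceq2n\sigma^2\mathbf I$. Also, for every unit vector $\mathbf x$,

$$
\mathbf E^T\mathbf x=f(\mathbf S)\boldsymbol\eta+g(\mathbf S)\boldsymbol\nu,\qquad \|f\|^2+\|g\|^2=1, \tag{8}
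$$

where $f,g$ have degree less than $n$ and their coefficients are the entries of $\mathbf x$.

(a) Let $\mathbf R=\mathbf{YE}^T$. Then $\|\mathbb E\,\mathbf{RR}^T\|\le2n\sigma^2\|\mathbf Y\|^2$. By (8) and Lemma 1,

$$\mathbb E\|\mathbf{Rx}\|^2\le\sigma^2\big(\|\mathbf Yf(\mathbf S)\|_F^2+\|\mathbf Yg(\mathbf S)\|_F^2\big)\le14n\sigma^2\|\mathbf Y\|_b^2 .$$

The Gaussian series inequality gives the claim.

(b) Let $\mathbf Y=\mathbf{EQ}$. We apply (a) to $\mathbf E'$ conditionally on $\mathbf E$. It then suffices to show that, with probability at least $1-3ne^{-L}$,

$$
\max\{\|\mathbf Y\|,\|\mathbf Y\|_b\}\le C\sigma\big(\sqrt{|\mathcal I|}+\sqrt{nL}\big). \tag{9}
$$

Each $\boldsymbol\Pi_j$ is circulant of size $N'=N+n_a\ge n$ and has rank at most $N'/n+1$. Its diagonal entries are therefore at most $2/n$, and

$$\mathbb E\|\mathbf Y\boldsymbol\Pi_j\|_F^2\le2n\sigma^2\|\mathbf D_{\mathcal I}\boldsymbol\Pi_j\|_F^2\le4\sigma^2|\mathcal I| .$$

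Since $\|\mathbf E\|_F^2\le n(\|\boldsymbol\eta\|^2+\|\boldsymbol\nu\|^2)$, the quantity $\|\mathbf Y\boldsymbol\Pi_j\|_F$ is $\sigma\sqrt n$-Lipschitz in the standardized noise. Concentration gives (9) for $\|\mathbf Y\|_b$, except with probability $ne^{-L}$.

The matrix $\mathbf{ED}_{\mathcal I}$ involves at most $2|\mathcal I|$ samples of each noise sequence. Let $\bar{\boldsymbol\eta},\bar{\boldsymbol\nu}$ be obtained by setting the other samples to zero. By (8), Lemma 1 and the normality of $f(\mathbf S)$ and $g(\mathbf S)$,

$$\|\mathbf Y\|\le\|\mathbf{ED}_{\mathcal I}\|\le\sqrt{14n}\,\big(\|\bar{\boldsymbol\eta}^T\|_b+\|\bar{\boldsymbol\nu}^T\|_b\big).$$

Each of the $2n$ quantities $\|\bar{\boldsymbol\eta}^T\boldsymbol\Pi_j\|$, $\|\bar{\boldsymbol\nu}^T\boldsymbol\Pi_j\|$ is $\sigma$-Lipschitz and has second moment at most $4\sigma^2|\mathcal I|/n$. Concentration gives (9) for $\|\mathbf Y\|$, except with probability $2ne^{-L}$. $\square$

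### Proof of Theorem 2

We show by induction that $T_k\le T_k^+\le T_k+w-1$. This is true for $k=0$. Assume it for some $k\le K$, and let $\mathbf m$ be the model of segment $k$.

The window $[T_k+w-1,T_k+2w-2]$ lies in segment $k$ by A.1. Since $w-1\ge n_a$, it is accepted by P.1. Thus $t_k$ exists and $t_k\le T_k+2w-2$. The window $\mathcal W_{t_k}$ starts no earlier than $T_k^+\ge T_k$, so it lies in segment $k$. By P.2, $\angle(\mathbf x_{t_k},\mathbf m)<\theta/4$.

If $T_k^++2w-2\le t<T_{k+1}$, then A.3 applies to $\mathcal W_t$. This window is accepted, and $\angle(\mathbf x_t,\mathbf x_{t_k})<\theta/2$ by the triangle inequality. So no switch is declared before $T_{k+1}$. In particular the loop ends if $k=K$.

If $k<K$, take $t=T_{k+1}+w-1$. Then $T_k^++2w-2\le t\le N$, and $\mathcal W_t$ lies in segment $k+1$. Either this window is rejected, or P.2 and A.2 give $\angle(\mathbf x_t,\mathbf x_{t_k})>\theta/2$. Hence $T_{k+1}^+\le T_{k+1}+w-1$, which completes the induction.

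Finally, each $\mathbf x_{t_k}$ is at angle less than $\theta/4$ from its model. By A.2, two of these vectors are within $\theta/2$ exactly when their models coincide. $\square$

### Proof of Lemma 3

Since $\operatorname{rank}\mathbf Z\le d$, every nonzero singular value $s$ of $\mathbf Z$ satisfies $s^2\ge\lambda$. The corresponding singular value of $\mathbf X$ is $s/(s^2+\tau)\le(\lambda+\tau)^{-1/2}$. The corresponding eigenvalue of $\mathbf Z^T\mathbf X$ is $s^2/(s^2+\tau)\le1$. This proves the first two claims.

Identity (3) follows by expanding and using $(\mathbf G+\tau\mathbf I)\mathbf X=\mathbf Z$. The singular values of $\mathbf I+\mathbf R_i$ lie between $1-\kappa$ and $1+\kappa$, so (3) and Weyl's inequality give (4).

For $\tau=0$ the matrix $\hat{\mathbf G}-\mathbf F$ is singular. Normalizing $\mathbf x$, we get $\|\hat{\mathbf G}\mathbf x\|\le\|\mathbf F\|$. Let $\mathbf P$ be the orthogonal projector onto $\mathbf m^\perp$. Then

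$$2\|\mathbf F\|\ge\|(\hat{\mathbf G}-\mathbf F)\mathbf x\|\ge(1-\kappa)\lambda\|\mathbf P(\mathbf I+\mathbf R_2)\mathbf x\|\ge(1-\kappa)\lambda\big(\|\mathbf{Px}\|-\kappa\big),$$

which is (5). $\square$

### Proof of Theorem 3

Put $\Lambda=w\gamma^2$. For each window contained in a segment, apply Lemma 3 with $\tau=0$ if $\lambda\ge\Lambda/10$, and with $\tau=\Lambda/10$ otherwise. This choice does not depend on the noise, and it gives $\|\mathbf X\|\le\sqrt{10/\Lambda}$. Suppose that all these windows satisfy

$$
\kappa\le\theta/16,\qquad\|\mathbf F\|\le\theta\Lambda/400. \tag{10}
$$

Then $\kappa<0.1$ and $\|\mathbf F\|<0.004\Lambda$, with the following consequences.

- If $\lambda\ge\Lambda$, then (4) gives $\sigma_d(\hat{\mathbf G}_t)\ge0.8\Lambda$, and the window is accepted.
- If $\lambda<\Lambda/10$, then (4) gives $\sigma_d(\hat{\mathbf G}_t)\le(0.242+0.1+0.004)\Lambda$, and the window is rejected.
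- If $\lambda\ge\Lambda/10$, then (5) gives $\angle(\mathbf x_t,\mathbf m)\le\frac\pi2\big(\frac\theta{16}+\frac\theta{18}\big)<\frac\theta4$.

So (10) implies P.1 and P.2, and Theorem 2 applies. It remains to verify (10).

(a) Let $L=\log(15nN/\delta)\le C\log(N/\delta)$ and $\varepsilon=\sqrt{nL/(\rho w)}$. Note that $\sigma^2/\gamma^2\le\min\{\rho^{-1},\rho^{-1/2}\}$. The copies have independent noises of level at most $2\sigma$. Apply Lemma 2(a) with Theorem 1 to $\mathbf R_1$ and $\mathbf R_2$, and Lemma 2(b) to $\mathbf F$. For each window, except with probability $15ne^{-L}=\delta/N$,

$$
\kappa\le C\sigma\sqrt{nL/\Lambda}\le C\varepsilon,\qquad
\frac{\|\mathbf F\|}\Lambda\le C\frac{\sigma^2}{\gamma^2}\Big(\sqrt{\frac{nL}w}+\frac{nL}w\Big)\le C(\varepsilon+\varepsilon^2).
$$

By (6), $\varepsilon\le C\theta/\sqrt{C_0}$, so (10) holds when $C_0$ is large enough. A union bound over at most $N$ windows finishes this case.

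(b) Here $\kappa\le\sqrt{10}\,\theta/60$ and $\|\mathbf F\|\le\theta^2\Lambda/3600$. These bounds imply (10). $\square$

### Proof of Theorem 4

Condition on the first two copies and assume P.1 and P.2. On sets where a given model $\mathbf m$ is active, $\lambda(\mathcal I)$ is the minimum of $\mathbf x^T\mathbf G_{\mathcal I}\mathbf x$ over unit vectors $\mathbf x\perp\mathbf m$. It is therefore monotone, and superadditive over disjoint sets.

Let segment $k$ have $\ell_k$ points. By the proof of Theorem 2, $\mathcal U_k$ lies in this segment and contains both $\mathcal W_{t_k}$ and $[T_k+w-1,T_{k+1}-w]$. The latter interval contains at least $\ell_k/w-3$ disjoint windows to which A.3 applies. Hence

$$\lambda(\mathcal U_k)\ge w\gamma^2\max\{1/10,\ \ell_k/w-3\}\ge\gamma^2\ell_k/31 .$$

The union $\mathcal I$ of the sets $\mathcal U_k$ in cluster $i$ thus has $\lambda(\mathcal I)\ge\gamma^2N_i/31$ and $|\mathcal I|\le N_i$.

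The last two copies are independent of $\mathcal I$. Apply Lemmas 2 and 3 to them with $\tau=0$ and $L=\log(15nn_s/\delta)$, using $\|\mathbf X\|_b\le\|\mathbf X\|_F\le\sqrt d\,\|\mathbf X\|$. Put $\varepsilon=n\sqrt{L/(\rho N_i)}$. Except with probability $\delta/n_s$, we obtain $\kappa\le C\varepsilon$ and $\|\mathbf F\|/\lambda\le C(\varepsilon+\varepsilon^2)$.

If $\varepsilon$ is below a small universal constant, (5) gives the claim. Otherwise the claim holds because angles are at most $\pi/2$. A union bound over the clusters completes the proof. $\square$

### Proof of Theorem 5

*Construction.* Write a model as $\tilde y_t=\mathbf p^T\boldsymbol\phi_t$, where

$$\boldsymbol\phi_t=[\tilde u_{t-1}\cdots\tilde u_{t-n_b}\ \ \tilde y_{t-1}\cdots\tilde y_{t-n_a}]^T=[\tilde u_{t-1};\,\boldsymbol\xi_t],\qquad\boldsymbol\xi_t\in\mathbb R^{d-1}.$$

Let $\mathbf p_0$ be the pure delay $\tilde y_t=\tilde u_{t-n_b}$. Under $\mathbf p_0$, the next state $\boldsymbol\xi_{t+1}$ consists of the first $d-1$ entries of $\boldsymbol\phi_t$. The record is made of two kinds of blocks.

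- A *free block* has $3w$ points, model $\mathbf p_0$, and arbitrary inputs $\tilde u_{t-1}$.
- A *tied block* for a pair $(\mathbf p,\mathbf p')$ with $\mathbf p'-\mathbf p=\mu[1;-\mathbf k]$, $\mu\neq0$, has $w-1$ points and inputs $\tilde u_{t-1}=\mathbf k^T\boldsymbol\xi_t$. Both models give the same output on it.

Take a loopless multigraph without isolated vertices, and attach a variable model $\mathbf p_i$ to each vertex $i\ge1$. Start with a free block. For each edge $(i,j)$, append tied blocks $B_1,B_2,B_3$ for the pairs $(\mathbf p_0,\mathbf p_i)$, $(\mathbf p_i,\mathbf p_j)$, $(\mathbf p_j,\mathbf p_0)$, and then a free block. The last free block may be lengthened at will.

Each edge can be explained in two ways: assign $\mathbf p_i$ to $B_1\cup B_2$, or assign $\mathbf p_j$ to $B_2\cup B_3$. All remaining points receive $\mathbf p_0$. Every combination of these choices satisfies A.1.

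*Excitation.* The variables are the $\mathbf p_i$, the state $\boldsymbol\xi_1$ and the free inputs. We claim that for generic values, the $\boldsymbol\phi_t$ span $\mathbb R^d$ on every window of $w$ points.

First, for generic models each $\boldsymbol\xi_t$ is a surjective linear function of $\boldsymbol\xi_1$ and the earlier free inputs. Indeed, a free step preserves surjectivity. A tied step multiplies the state by a square matrix that is polynomial in $\mathbf k$ and in one model of the pair. When that model is $\mathbf p_0$, this is a companion matrix, invertible if $k_{d-1}\ne0$. The matrix is therefore generically invertible.

No window fits inside a tied block, and every block has at least $d\ge2$ points. So every window contains an interval $\mathcal J$ of $d$ points that either lies in a free block or meets exactly two adjacent blocks. We show that $\det[\boldsymbol\phi_t]_{t\in\mathcal J}$ is not identically zero. By surjectivity, the state at the start of $\mathcal J$ may be treated as a free variable.

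The interval $\mathcal J$ meets at most two tied blocks. Their parameters $(\mu,\mathbf k)$ are independent rational coordinates for the variable models involved. The determinant is a polynomial in these coordinates, the starting state and the free inputs on $\mathcal J$. When the parameters $\mu$ are set to zero, all outputs on $\mathcal J$ follow $\mathbf p_0$.

Now let $\mathbf H$ be the $d\times d$ Cauchy matrix $H_{ab}=1/(d+b-a)$. All its minors are nonzero, and its columns are consecutive regressors of the pure delay. There are thus gains $\mathbf k',\mathbf k''$ such that $[1;-\mathbf k']$ is orthogonal to the first $d-1$ columns and $[1;-\mathbf k'']$ to the last $d-1$.

Use $\mathbf k'$ in the left block if it is tied, and $\mathbf k''$ in the right block if it is tied. Set the parameters $\mu$ to zero, and read the starting state and free inputs from $\mathbf H$. The polynomial then takes the value $\det\mathbf H\ne0$, which proves the claim.

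For generic values, then, all the explanations above satisfy A.3 for some $\gamma>0$, and at most one model fits any window.

*Part (a).* Take two vertices joined by two edges. The construction needs fewer than $15w$ points. Since $d+1\ge3$ and $\theta<\pi/2$, the pairs $(\mathbf p_1,\mathbf p_2)$ for which the three model vectors are pairwise at angle greater than $\theta$ form a nonempty open set. Choose generic values with the models in this set, and scale the signals to reach the given $\gamma$. The choices available on the two edges give the three model sets.

*Part (b).* We reduce from minimum vertex cover, which is NP-hard [20].

A free block erases the previous state in $d-1$ steps. Hence, up to renaming variables, every sample and every determinant above belongs to a finite list of rational functions that depends only on $n_a,n_b,w$. We need the determinants and all denominators to be nonzero, and the first entries of $\mathbf p_0,\mathbf p_1,\dots$ to be distinct. These are polynomially many conditions, each given by a nonzero polynomial of bounded degree in boundedly many variables.

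Assign integers to the variables one at a time, keeping every polynomial nonzero. Each polynomial excludes boundedly many values at each step, so integers of polynomial magnitude suffice. The record is thus computed in polynomial time.

A vertex cover of size $v$ gives an explanation with at most $v+1$ models that satisfies A.1–A.3 for some $\theta,\gamma>0$. Conversely, take any explanation that satisfies A.1. Its first segment contains a window of the first free block, so it uses $\mathbf p_0$.

Fix an edge $(i,j)$ and let $t$ be the first point of its block $B_2$. Choose an interval $\mathcal K\ni t$ of $2w-2$ points inside the segment containing $t$. It meets no tied block of another edge.

Compare with the two constructed explanations of this edge. Each divides $\mathcal K$ into at most two pieces. Their switching instants are different, so at least one of them does not divide $\mathcal K$ into equal halves. That one has a piece of at least $w$ points. Since at most one model fits a window, the model used at $t$ is $\mathbf p_0$, $\mathbf p_i$ or $\mathbf p_j$.

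It cannot be $\mathbf p_0$, for then both $\mathbf p_0$ and $\mathbf p_i$ would fit the window $B_1\cup\{t\}$. So the vertex models that are used form a cover. The minimum number of subsystems is therefore one plus the size of a minimum vertex cover. $\square$

### Proof of Theorem 6

*Construction.* Put $q=n_a=n_b$, so that $d=2q$, and let $g=15\gamma$. Define

$$
\alpha_t=\frac{\mathbb 1\{0\le t\le q\}}{\sqrt{q+1}},\qquad
\beta_t=\frac{\mathbb 1\{1\le t\le q\}}{\sqrt q},
$$

$$
y^\circ_t=\mathbb 1\{q+1\text{ divides }t\}-\frac1{q+1},\qquad
u^\circ_t=\mathbb 1\{q\text{ divides }t\}-\frac1q .
$$

For signs $\epsilon_j$, angles $\psi_j\in\{\pi/4,\ \pi/4+\theta\}$ and an amplitude $A$ chosen below, let

$$
\tilde y_t=Ay_t^\circ+g\sum_{j\ge0}\epsilon_j\cos\psi_j\,\beta_{t-jd},\qquad
\tilde u_t=Au_t^\circ+g\sum_{j\ge0}\epsilon_j\sin\psi_j\,\alpha_{t-jd}. \tag{11}
$$

We have $\alpha*y^\circ=\beta*u^\circ=0$. The convolution $\alpha*\beta$ is supported on $[1,d]$, where it equals $\mathbf h/\sqrt{q(q+1)}$ with $\mathbf h=(1,2,\dots,q,q,\dots,2,1)$.

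Let $\mathbf e_y=[\alpha_0\cdots\alpha_q\ 0\cdots0]^T$ and $\mathbf e_u=[0\cdots0\ \beta_1\cdots\beta_q]^T$, which are orthonormal. On block $j$, meaning $t\in[jd+1,(j+1)d]$,

$$\mathbf e_y^T\mathbf z_t=r_t\cos\psi_j,\qquad\mathbf e_u^T\mathbf z_t=r_t\sin\psi_j,\qquad r_t\doteq g\epsilon_j(\alpha*\beta)_{t-jd}.$$

Thus (11) is a trajectory of (2), whose model on block $j$ is proportional to $\sin\psi_j\,\mathbf e_y-\cos\psi_j\,\mathbf e_u$. This vector has a nonzero first entry, and the two possible models are at angle $\theta$.

*Excitation.* Fix an interval $\mathcal I$ of $d+1$ points inside a segment with angle $\psi$, and let $\mathbf r=(r_t)_{t\in\mathcal I}$. Let $\mathcal P$ be the space of restrictions to $\mathcal I$ of sums of two zero mean sequences with periods $q$ and $q+1$. We first show that

$$
\operatorname{dist}(\mathbf r,\mathcal P)^2\ge g^2(d+1)/108. \tag{12}
$$

The space $\mathcal P$ is orthogonal to $(\mathbf h,0)$ and $(0,\mathbf h)$. It is hence orthogonal to their difference $\boldsymbol\Delta=(1,\dots,1,0,-1,\dots,-1)$. Up to the factor $\pm g/\sqrt{q(q+1)}$, the vector $\mathbf r$ equals

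$$\bar{\mathbf r}=(h_{l+1},\dots,h_{2q},\ \epsilon h_1,\dots,\epsilon h_{l+1})$$

for some sign $\epsilon$ and $0\le l\le2q-1$. Time reversal preserves $\mathcal P$ and replaces $l$ by $2q-1-l$, so we may assume $l\le q-1$. Note that $\|\mathbf h\|^2=q(q+1)(2q+1)/3$ and $\sum_kh_k=q(q+1)$. There are three cases.

1. If $\epsilon=1$, the first $2q$ entries of $\bar{\mathbf r}$ are a permutation of $\mathbf h$. The rearrangement inequality gives $\langle\bar{\mathbf r},(\mathbf h,0)\rangle\ge q(q+1)(q+2)/3\ge\|\mathbf h\|^2/2$.
2. If $\epsilon=-1$ and $l+1\le q/3$, then $|\bar r_k-h_k|\le l+1$ for $k\le2q$. Hence $\langle\bar{\mathbf r},(\mathbf h,0)\rangle\ge\|\mathbf h\|^2-q^2(q+1)/3\ge\|\mathbf h\|^2/2$.
3. If $\epsilon=-1$ and $l+1>q/3$, then
$$\langle\bar{\mathbf r},\boldsymbol\Delta\rangle=h_{l+1}+\sum_{k=q-l}^{q+l}h_k=l+1+q(2l+1)-l^2\ge q(l+1)>q^2/3 .$$

In the first two cases $\operatorname{dist}(\mathbf r,\mathcal P)^2\ge g^2(2q+1)/12$. In the third, since $\|\boldsymbol\Delta\|^2=2q$, it is at least $g^2q^2/(18(q+1))$. Both bounds imply (12).

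A unit vector orthogonal to the model has the form $\mathbf x=a(\cos\psi\,\mathbf e_y+\sin\psi\,\mathbf e_u)+\mathbf x'$, with $\mathbf x'\perp\mathbf e_y,\mathbf e_u$. Let $\mathbf z_t^\circ$ be built from $y^\circ,u^\circ$. The two parts of $\mathbf x'$ have zero sum, and $\mathbf x'^T\mathbf z_t^\circ$ is the sum of their periodic extensions. This sequence belongs to $\mathcal P$. It is a combination of $2q-1$ distinct exponentials, so it vanishes on $\mathcal I$ only if $\mathbf x'=\mathbf 0$. Hence there are $c_1,c_2>0$, independent of $A$, such that

$$
\|\mathbf x^T\mathbf Z_{\mathcal I}\|\ge\max\big\{c_1A\|\mathbf x'\|-c_2,\ \ |a|\operatorname{dist}(\mathbf r,\mathcal P)-c_2\|\mathbf x'\|\big\}.
$$

If the left side stays bounded as $A\to\infty$, the first bound forces $\mathbf x'\to\mathbf 0$ and $|a|\to1$. The second bound then gives

$$\liminf_{A\to\infty}\lambda(\mathcal I)\ge\operatorname{dist}(\mathbf r,\mathcal P)^2>2(d+1)\gamma^2 .$$

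There are finitely many intervals, signs and angles, so one value of $A$ gives $\lambda(\mathcal I)\ge2(d+1)\gamma^2$ in all cases. An interval of $w\ge d+1$ points contains at least $w/(2(d+1))$ disjoint intervals of $d+1$ points. By superadditivity, A.3 holds uniformly.

*Information in one block.* Draw the signs independently and uniformly, and subtract the known terms $Ay^\circ,Au^\circ$ from the measurements. In each channel the pulses in (11) are orthonormal. So, for a complete block $j$, the angle $\psi_j$ affects only the two coordinates along its pulses, and these are independent of all other coordinates. After division by $\sigma$ their law is

$$P_\psi=\tfrac12\mathcal N(\mu\mathbf v_\psi,\mathbf I)+\tfrac12\mathcal N(-\mu\mathbf v_\psi,\mathbf I),\qquad\mathbf v_\psi=(\cos\psi,\sin\psi)^T,\quad\mu=g/\sigma .$$

Let $\chi^2$ be the chi-square divergence of $P_{\pi/4+\theta}$ from $P_{\pi/4}$. Joint convexity of the divergence gives $1+\chi^2\le e^{\mu^2\theta^2}$.

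For $\mu\le1$ we use instead that $P_\psi$ has density $e^{-\mu^2/2}\cosh(\mu\mathbf v_\psi^T\mathbf x)\ge e^{-\mu^2/2}$ with respect to $\mathcal N(\mathbf 0,\mathbf I)$. This yields

$$\chi^2\le2e^{\mu^2/2}\big[\cosh\mu^2-\cosh(\mu^2\cos\theta)\big]\le e^{1/2}\sinh(1)\,\mu^4\theta^2\le2\mu^4\theta^2 .$$

In all cases $1+\chi^2\le e^{\omega}$, where $\omega\doteq2\theta^2\min\{\mu^2,\mu^4\}\le C\rho\theta^2$.

*Testing.* Group the blocks into slots of $b=\lceil T_{dwell}/d\rceil\le T_{dwell}/q$ blocks. Under the null hypothesis all $\psi_j$ equal $\pi/4$. Under the alternative one slot has angle $\pi/4+\theta$. It is chosen uniformly among the complete slots other than the first and the last. The number of choices is

$$M=\lfloor N/(bd)\rfloor-2\ge N/(4T_{dwell}),$$

and all the resulting trajectories satisfy A.1–A.3.

Under the null, the likelihood ratios of the $M$ choices are independent, with mean one and second moment at most $e^{b\omega}$. The chi-square divergence $\bar\chi^2$ of the alternative from the null is therefore at most $e^{b\omega}/M$.

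The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}\ge1/(2(1+\bar\chi^2))$, where KL is the Kullback–Leibler divergence [21, Lemmas 2.6 and 2.7]. If both are at most $\delta\le1/8$, then

$$e^{b\omega}\ge M\Big(\frac1{4\delta}-1\Big)\ge\frac{N}{32\,\delta\,T_{dwell}} .$$

Since $b\omega\le C\rho\theta^2T_{dwell}/q$ and $q\ge n/2$, the theorem follows. $\square$

### Proof of Corollary 1

The positive statement is Theorem 3(a) with $w=\lfloor(T_{dwell}+1)/2\rfloor$.

Suppose $T_{dwell}\le2d$. Apply Theorem 5(a) with $w=d+1$ and $\sqrt2\gamma$ in place of $\gamma$. By superadditivity, A.3 then holds uniformly with level $\gamma$. We obtain systems with two and with three subsystems whose measurements have the same law. No method is correct on both with probability above $1/2$.

Suppose $T_{dwell}>2d$. A correct segmentation determines whether $K=0$, so Theorem 6 applies. The hypotheses give $N/T_{dwell}\ge\sqrt N$ and $1/(32\delta)\ge\delta^{-1/6}$. The logarithm in Theorem 6 is therefore at least $\frac16\log(N/\delta)$, and $T_{dwell}\ge cT^*$ is necessary. $\square$
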